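# Optimal Tracking for Separable Problems with Decision-Dependent Distributions: The Price of One Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online projected gradient descent tracks drifting performatively stable points with an error of order $K\varphi$. Here $\varphi$ bounds their Euclidean drift, and $K$ is a condition number that includes the distributional sensitivity. We determine how far this bound can be improved for separable, smooth, strongly convex problems, such as electric vehicle charging. The algorithm knows the problem constants and observes one exact gradient per step, at the decision it deploys. In dimension $d$, let $n=\min\{d,K\}$. The best worst-case asymptotic error is $\Theta(\varphi\log n/\log\log n)$ without constraints, and $\Theta(\varphi\sqrt n)$ under one fixed capacity constraint ($d\ge3$). Separability thus permits an exponential improvement, most of which a single coupling constraint removes. The algorithms are deterministic, and the lower bounds hold almost surely for randomized algorithms.

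**Index Terms.** Online optimization, decision-dependent distributions, lower bounds, resource allocation.

## I. Introduction

This paper asks how accurately an online algorithm can follow a time-varying stochastic problem whose data react to the decision, when the problem splits across coordinates. The points to be followed are the performatively stable points [2],
$$
p_t\in\arg\min_{x\in C}\ \mathbb E_{z\sim D_t(p_t)}[\ell_t(x,z)],\qquad t=0,1,\dots,
\tag{1}
$$
where the loss and the distributional map have the form
$$
\ell_t(x,z)=\sum_{i=1}^d\ell_{t,i}(x_i,z_i),\qquad D_t(x)=\bigotimes_{i=1}^d D_{t,i}(x_i).
\tag{2}
$$
The set $C$ is either $\mathbb R^d$ or the capacity set $\{x:\sum_i x_i\le c\}$.

Wood, Bianchin and Dall'Anese [1] analyze online projected gradient descent (OPGD) for (1), without assuming (2). Suppose that the loss is $\alpha$-strongly convex and $\beta$-jointly smooth, that $D_t$ is $\varepsilon$-sensitive with $\beta\varepsilon<\alpha$, and that $\|p_{t+1}-p_t\|\le\varphi$. With the best stepsize, $2/(\alpha+\beta)$, their Theorem III.1 gives
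$$
\limsup_{t\to\infty}\|x_t-p_t\|\le\frac{K+1}{2}\,\varphi,\qquad K:=\frac{\beta+\beta\varepsilon}{\alpha-\beta\varepsilon}.
\tag{3}
$$
Their application, charging a fleet of electric vehicles, has the form (2), and its stations interact only through a capacity constraint. The bound (3) uses neither fact. We find the optimal replacement for (3), with and without that constraint.

*Prior Work:* For general smooth, strongly convex costs with condition number $K$, Madden, Becker and Dall'Anese [3] show that the analogue of (3) is tight for gradient descent. They also prove a lower bound of $(\sqrt K-1)\varphi/2$ for methods that move in the span of the observed gradients. Their example is nonseparable and infinite-dimensional, and their matching method queries past costs.

Stochastic tracking bounds under decision dependence appear in [4], and regret bounds in [5]. Minimax rates for noisy scalar fixed-point tracking are given in [6]. The performative lower bounds in [7], [8] concern static problems.

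The closest work in technique is that of Paes Leme, Sivan, Teng and Worah [9]. They track one moving scalar from comparisons by bisecting an interval, checking its endpoints and doubling a speed estimate. We borrow this pattern, which also underlies zooming quantizers [10]. Coordinatewise sign-based steps [11], comparisons of marginal costs under a budget [12] and resisting oracles [13] are also classical.

Two difficulties are new here. All coordinates share one Euclidean budget for drift and one for error, and the error includes every exploratory move. Moreover, under a capacity constraint the comparisons themselves are not observed.

*Contributions:* Let $n=\min\{d,K\}$. We assume known constants and one exact gradient per step.

C1) For $C=\mathbb R^d$, the optimal worst-case asymptotic error is $\Theta(\varphi\log n/\log\log n)$. This is exponentially smaller than both (3) and the general lower bound of [3].

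C2) For a fixed capacity and $d\ge3$, it is $\Theta(\varphi\sqrt n)$. The algorithm deploys only feasible points and never queries a past cost. The increase over C1) is due entirely to the unobserved multiplier of the constraint.

To our knowledge, neither rate was known. The results concern orders of growth, and the absolute constant in the upper bound of C2) is very large.

Section II sets up the model. Sections III and IV prove C1) and C2), Section V returns to vehicle charging, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. Vector inequalities are coordinatewise, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Assumption 1 (Separability).** The problem has the form (2), with $z_i\in\mathbb R$ and finite first moments.

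**Assumption 2 (Regularity).** Each $\ell_{t,i}$ is $\alpha$-strongly convex in $x_i$, and its derivative $\partial\ell_{t,i}$ in $x_i$ is $\beta$-Lipschitz in each argument. The Wasserstein-1 distance satisfies $W_1(D_t(x),D_t(x'))\le\varepsilon\|x-x'\|$, where $0<\beta\varepsilon<\alpha$.

**Assumption 3 (Drift).** For some $\varphi>0$ and all $t$, $\|p_{t+1}-p_t\|\le\varphi$.

An *instance* is a sequence of problems satisfying Assumptions 1–3. As in [1], the problems may otherwise change arbitrarily between steps. Set
$$
F_{t,i}(s):=\mathbb E_{z\sim D_{t,i}(s)}[\partial\ell_{t,i}(s,z)],\qquad F_t(x):=(F_{t,i}(x_i))_{i=1}^d .
$$

**Definition 1 (Online Algorithm).** An algorithm knows $d,\alpha,\beta,\varepsilon,\varphi$ and $C$. At time $t$ it deploys a point $x_t$, chosen from past observations and possibly a random seed. It then observes $g_t=F_t(x_t)$. Its error is $e_t=\|x_t-p_t\|$.

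This is the information used by OPGD. Let $m=\alpha-\beta\varepsilon$ and $M=\beta+\beta\varepsilon$, so that $K=M/m$.

**Lemma II.1 (Structure of the Gradients).**

1. All difference quotients of $F_{t,i}$ lie in $[m,M]$. The stable point is unique, and
$$
F_{t,i}(x_i)=\tau_t+a_i(x_i-p_{t,i})\quad\text{for some }a_i=a_i(t,x_i)\in[m,M].
\tag{4}
$$
If $C=\mathbb R^d$, then $\tau_t=0$. For the capacity set, $\tau_t\le0$, and $\tau_t<0$ implies $\sum_i p_{t,i}=c$. In both cases, $\|x-p_t\|\le\|F_t(x)\|/m$ for $x\in C$.

2. Conversely, any functions $F_{t,i}$ with difference quotients in $[m,M]$ arise from a problem satisfying Assumptions 1–2.

*Proof.* Let $s<s'$. Changing $s$ to $s'$ in the integrand of $F_{t,i}$ adds an amount in $[\alpha,\beta](s'-s)$. Changing it in the distribution adds at most $\beta\varepsilon(s'-s)$ in absolute value, by Kantorovich–Rubinstein duality.

A point $p\in C$ is stable exactly when $\langle F_t(p),x-p\rangle\ge0$ for all $x\in C$. This variational inequality has a unique solution, because $F_t$ is Lipschitz and strongly monotone. For our two sets it is equivalent to $F_t(p)=\tau_t\mathbf 1$ with the stated conditions on $\tau_t$. It also gives $m\|x-p\|^2\le\langle F_t(x),x-p\rangle$ on $C$.

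For the converse, write $F_{t,i}(s)=ms+(M-m)G(s)$, where $G$ is nondecreasing and 1-Lipschitz. Take
$$
\partial\ell_{t,i}(s,z)=\alpha s+(\beta-\alpha)G(s)+\beta z,\qquad D_{t,i}(s)=\mathcal N\big(\varepsilon(2G(s)-s),1\big).
$$
The mean of $D_t(x)$ is $\varepsilon$-Lipschitz in $x$ and its covariance is fixed, so Assumption 2 holds. ∎

When $\alpha=\beta$, the loss in this construction is a fixed quadratic, and $(x_t,g_t)$ determines $D_t(x_t)$. Our lower bounds then hold even if the algorithm knows the loss and observes the whole distribution $D_t(x_t)$.

In the algorithms and proofs below, we rescale decisions and gradients so that $\varphi=m=1$ and $M=K$.

Fix a base point in $C$. A *block* is a finite sequence of problems whose stable points start within distance 1 of the base point, move by at most 1 per step, and end at the base point.

**Lemma II.2 (Repetition).** Suppose that, for some finite family of blocks, every deterministic algorithm has error at least $R$ at some step of some block. Then every algorithm has an instance on which $\limsup_t e_t\ge R$ almost surely. This conclusion always holds with $R=1$.

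*Proof.* Concatenate independent, uniformly chosen blocks. Given the seed and the earlier blocks, the algorithm is deterministic. The next block therefore causes error at least $R$ with probability bounded away from zero, so this happens infinitely often almost surely. By Fubini's theorem, some fixed sequence of blocks works for almost every seed.

For $R=1$, take a base point at distance at least 1 from the boundary of $C$. Use $F(x)=x-p$, move $p$ by $\pm\mathbf 1_{\{1\}}$, and move it back. ∎

## III. Tracking Without Coupling

Let $L$ be the least positive integer with $L^L\ge n^2$. Thus $L=\Theta(\log n/\log\log n)$ for $n\ge16$, and $L=\Theta(1)$ otherwise.

**Theorem III.1 (Optimal Error Without Coupling).** Let Assumptions 1–3 hold with $C=\mathbb R^d$, and consider algorithms as in Definition 1.

1. A deterministic algorithm achieves $\limsup_t e_t\le1200\,L\varphi$ on every instance.
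2. Every algorithm has an instance on which $\limsup_t e_t\ge L\varphi/45$ almost surely.

**Remark 1.** Separability does not help OPGD with a constant stepsize $\eta$. As in [3], take $F_t(x)=a(x-p_t)$, with $p_t$ moving along a line at speed $\varphi$. The case $a=M$ forces $\eta\le2/M$. The case $a=m$ then gives a limiting error of $\varphi/(\eta m)\ge K\varphi/2$. The same lower bound holds under the capacity constraint, using a line parallel to its boundary.

### A. The algorithm

By (4), the sign of $g_{t,i}$ shows on which side of $x_{t,i}$ the target lies. Its magnitude gives the distance only up to a factor $K$. Doubling each coordinate separately would take about $\log K$ steps. Instead, we give the whole error budget to the coordinates that have not yet passed their targets.

Set $Q=\lceil16\sqrt{L+1}\,\rceil$ and $N=1+L+Q\le25L$.

**Algorithm 1 (one epoch, with center $y$ and radius $R\ge8N$).**

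1. *Orient.* Deploy $y$ and set $H_i=\min\{|g_i|,R\}$. For the rest of the epoch, put the origin at $y$ and reflect each axis that has $g_i>0$. Later gradients are reflected accordingly.
2. *Bracket.* Let $S_0=\{1,\dots,d\}$. For $j=0,1,\dots$, while $\|H_{S_j}\|>4R$, deploy $\lambda_jH_{S_j}$ with $\lambda_j=4R/\|H_{S_j}\|$. Set $S_{j+1}=\{i\in S_j:g_i<0\}$, and set $h_i=\lambda_jH_i$ on $S_j\setminus S_{j+1}$. On exit, set $h_i=H_i$ on the remaining set.
3. *Sweep.* Start from $x=0$ with all coordinates active. Repeat $Q$ times: increase each active $x_i$ by $h_i/Q$, deploy $x$, and deactivate the coordinates with $g_i\ge0$.

The final $x$ is the next center, and $\max\{R/2,8N\}$ is the next radius.

**Lemma III.2 (One Epoch).** Suppose that $y$ is within $R$ of the stable point at the first step of the epoch. Then the epoch has at most $N$ steps, each with error at most $6R$. The next center is within $R/2$ of the stable point at the first step of the next epoch.

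*Proof.* Let $v$ be the initial stable point in the new coordinates. By (4),
$$
0\le v\le H,\qquad \|v\|\le R,\qquad \|H\|\le\min\{K,\sqrt d\}\,R\le nR .
$$
Let $b_i$ be the total variation of $p_{t,i}$ over the next $N$ steps. Then $\|b\|\le N\le R/8$, so $\|v+b\|\le2R$.

Consider the passes of Step 2 with $j<L$. Every $i\in S_{j+1}$ satisfies $\lambda_jH_i<v_i+b_i$. Hence
$$
\rho_j:=\frac{\|H_{S_{j+1}}\|^2}{\|H_{S_j}\|^2}=\frac{\|\lambda_jH_{S_{j+1}}\|^2}{16R^2}\le\frac14 ,
$$
and $\lambda_j$ at least doubles from pass to pass. For each $i$, the terms $\lambda_j^2H_i^2$ with $i\in S_{j+1}$ therefore sum to at most $\frac43(v_i+b_i)^2$. This gives the stronger bound $\sum_j\rho_j\le1/3$.

If $L$ passes occur, the arithmetic–geometric mean inequality yields
$$
\|H_{S_L}\|^2\le n^2R^2(3L)^{-L}\le R^2 .
$$
Thus Step 2 ends within $L$ passes. By construction, $\|h\|\le4R\sqrt{L+1}$ and $h\ge v-b$.

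In Step 3, a coordinate is increased only from zero or from a value observed to lie below its target. So $0\le x\le v+b+h/Q$ throughout. At the end, each coordinate either has been deactivated or equals $h_i$. In both cases $x_i\ge v_i-b_i$. Therefore
$$
\|x-v\|\le\|b\|+\|h\|/Q\le3R/8 .
$$
The drift adds at most $R/8$. Finally, every deployed point has norm at most $4R$, and every stable point in the epoch has norm at most $2R$. ∎

### B. Proof of Theorem III.1

*Upper bound.* In the first epoch, choose $R=\max\{8N,\|g_0\|\}$ after the first deployment. This radius is valid by Lemma II.1. By Lemma III.2, the radius remains valid and eventually equals $8N$. Thus $\limsup_te_t\le48N\le1200L$.

*Lower bound.* We hide one fast coordinate in a shrinking set of slow ones. Let $T$ be the largest positive integer with $2(9T)^{2T}\le n$, or $T=0$ if there is none. Maximality gives $L\le9(T+1)$, so $\max\{1,T/4\}\ge L/45$. By Lemma II.2, it suffices to force error $T/4$ when $T\ge1$.

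Let $n_j=2(9T)^{2(T-j)}$, $u_j=1/(4\sqrt{n_j})$ and $S_0=\{1,\dots,n_0\}$. A block is specified by sets $S_0\supset S_1\supset\dots\supset S_T$ with $|S_j|=n_j$, together with an index $i^*\in S_T$. At step $j=1,\dots,T$, let
$$
p_j=u_j\mathbf 1_{S_j}+\tfrac j2\mathbf 1_{\{i^*\}},\qquad
F_{j,i}(s)=\begin{cases}\max\{s-T,\ K(s-p_{j,i})\},&i\in S_j,\\ s,&i\notin S_j.\end{cases}
$$
We have $\|p_j\|\le3T/4$, so $F_j(p_j)=0$. Starting from the origin, the drift is at most $\frac14+\frac14+\frac12=1$. The block then returns to the origin in $T$ equal steps, with $F(x)=x-p$.

The choice of $T$ ensures $Ku_j\ge2T$. Consequently,
$$
F_{j,i}(s)=s-T\qquad\text{for } i\in S_j \text{ and } s\le u_j/2 .
\tag{5}
$$

Suppose that a deterministic algorithm has error below $T/4$ throughout every block. Assume inductively that $S_1,\dots,S_{j-1}$ have been chosen so that all blocks extending them give the same first $j-1$ observations. These blocks share the same $x_j$, and $\|x_j\|<T$.

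At most $4T^2/u_j^2=64T^2n_j$ coordinates of $x_j$ exceed $u_j/2$. Since $n_{j-1}=81T^2n_j$, we can choose $S_j\subset S_{j-1}$ that avoids all of them. By (5), the $j$th observation is the same for all extensions of $S_1,\dots,S_j$.

In the end, the two choices of $i^*\in S_T$ give the same $x_T$. Their stable points are $T/\sqrt2>T/2$ apart, a contradiction. ∎

## IV. Tracking Under a Capacity Constraint

**Theorem IV.1 (Optimal Error With One Constraint).** Let Assumptions 1–3 hold with $C=\{x:\sum_ix_i\le c\}$ and $d\ge3$, and consider algorithms as in Definition 1.

1. A deterministic algorithm deploys only points of $C$ and achieves $\limsup_te_t=O(\varphi\sqrt n)$ on every instance.
2. Every algorithm, even one that deploys infeasible points, has an instance on which $\limsup_te_t\ge\varphi\sqrt n/56$ almost surely.

**Remark 2.** The threshold $\tau_t$ in (4) is now unknown and can jump at every step. Sorting $g_t$ still puts the coordinates that are too low before those that are too high, but the dividing position is hidden. We use this ordering to reach an $\ell_1$ error of $O(\sqrt d)$, which locates $\tau_t$ to within $O(K/\sqrt d)$. Coordinate errors above this last level have known signs. The remaining ones contribute $O(\sqrt d\cdot K/\sqrt d)=O(K)$ to the squared Euclidean error.

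### A. The algorithm

Let $y\in\mathbb R^d$, and let $A$ be a set of coordinates with $|A^c|\ge d/5$. To *probe* $(y,A)$ is to deploy
$$
x=y-\frac{(\sum_iy_i-c)_+}{|A^c|}\,\mathbf 1_{A^c}.
$$
This point is feasible and agrees with $y$ on $A$. Since $p_t\in C$, we have $\|x-y\|_1\le\|y-p_t\|_1$, and hence $\|x-y\|\le\sqrt5\,\|y-p_t\|$. Thus
$$
\|x-p_t\|_1\le2\|y-p_t\|_1,\qquad\|x-p_t\|\le4\|y-p_t\|.
\tag{6}
$$

The algorithm maintains a box $\prod_i[l_i,u_i]$, which need not contain the target. Its widths are $w_i=u_i-l_i$. We write $w(A)=\sum_{i\in A}w_i$ and $W=\sum_iw_i$. Split the coordinates into two fixed halves, of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Set
$$
\delta=10^{-4},\qquad r_*=\frac{30}{\delta^2\sqrt d}.
$$
Deploy any $x_0\in C$ and start from the box $x_0+[-\|g_0\|,\|g_0\|]^d$, which contains $p_0$. Define
$$
r_0=\max\{r_*,2\|g_0\|\},\qquad r_{k+1}=\max\{r_*,(1-\delta)r_k\}.
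$$
Cycle $k\ge0$ occupies times $7k+1,\dots,7k+7$. Within it, $r=r_k$ and $\Lambda=3Kr$, and $\bar g$ is the average entry of the gradient observed at the probe in question.

**Algorithm 2 (one cycle).**

1. *Pad.* Move both endpoints of interval $i$ outward by $\delta(w_i+r)$.

2. *Expand (four probes).* For each half $A$, probe $(u,A)$ and order $A$ by increasing $g_i$. Select the longest initial segment of total width at most $\delta dr$. Raise each selected $u_i$ by
$$
\min\Big\{5w_i+\frac{(\bar g-\Lambda-g_i)_+}{K},\ (\bar g+\Lambda-g_i)_+\Big\}.
\tag{7}
$$
Lower the endpoints $l_i$ in the same way, probing $(l,A)$ and replacing $g$ by $-g$. All four probes use the padded box, and the changes are applied afterwards.

3. *Bisect (two probes).* For each half $A$, probe $((l+u)/2,A)$. For $i\in A$, replace $u_i$ by $\min\{u_i,x_i+\Lambda\}$ if $g_i\ge\bar g$. Otherwise replace $l_i$ by $\max\{l_i,x_i-\Lambda\}$.

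4. *Trim (one probe).* Let $A$ consist of all but the $\lfloor d/3\rfloor$ narrowest intervals. The *tail* of an ordering of $A$ is what remains after deleting the longest initial segment of width at most $3W/5$.
   - (a) If $\sum_i(l_i+u_i)/2\ge c$, probe $(u-w/8,A)$. Order $A$ by increasing $g_i$, and lower $u_i$ by $w_i/8$ on the tail.
   - (b) Otherwise, probe $(l+w/8,A)$ and let $P=\{i\in A:g_i>0\}$. If $w(P)>3W/5$, lower $u_i$ by $w_i/8$ on $P$. If not, order $A$ by decreasing $g_i$, and raise $l_i$ by $w_i/8$ on the tail.

All probes are well defined for $d\ge3$. Each step takes $O(d\log d)$ operations.

### B. Proof of the upper bound

Let $q_{k,i}$ be the distance from $p_{7k,i}$ to interval $i$ at the start of cycle $k$. Define
$$
b_{k,i}=\sum_{t=7k}^{7k+6}|p_{t+1,i}-p_{t,i}|,\qquad\zeta_k=q_k+b_k .
$$
Then $q_0=0$ and $\|b_k\|\le7$.

An inward move of an endpoint is a *cut*. It is *valid* if the new endpoint satisfies $u_i\ge p_{t,i}$, respectively $l_i\le p_{t,i}$, at the time $t$ of the probe. Neither outward moves nor valid cuts increase the distance to the current target. So, as long as the cuts in cycle $k$ are valid, $p_{t,i}$ is within $\zeta_{k,i}$ of both the current interval and the interval at the start of the cycle.

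**Lemma IV.2 (One Cycle).** Suppose that cycle $k$ starts with
$$
W\le dr,\qquad\|\zeta_k\|_1\le\delta^2dr/2 .
\tag{8}
$$
Then the following hold.

1. All cuts are valid, and $W\le(1+25\delta)dr$ throughout. Every probe satisfies $\|x-p_t\|_1\le3dr$ and $|\bar g-\tau_t|\le\Lambda$.
2. In Step 2, every $i\in A$ whose target is strictly beyond the probed endpoint is selected. Its padded width satisfies $w_i\le2\zeta_{k,i}/\delta$.
3. The cycle ends with $W\le(1-\delta)dr$.

*Proof.* We go through the cycle in order and omit time indices. While the cuts are valid and $W\le(1+25\delta)dr$, (6) gives
$$
\|x-p\|_1\le2(W+\|\zeta_k\|_1)\le3dr .
$$
Averaging (4) then gives $|\bar g-\tau|\le\Lambda$. Hence
$$
\frac{(\bar g-\Lambda-g_i)_+}{K}\le(p_i-x_i)_+\le(\bar g+\Lambda-g_i)_+ ,
\tag{9}
$$
and the mirror inequality holds for $(x_i-p_i)_+$.

*Steps 1 and 2.* After padding, $W\le(1+4\delta)dr$. By (7) and (9), each of the four probes adds at most $5\delta dr+\|\zeta_k\|_1$. This proves the bound on $W$.

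At an upper probe, the set $E=\{i\in A:p_i>u_i\}=\{i\in A:g_i<\tau\}$ is an initial segment. For $i\in E$, the padding is at most $\zeta_{k,i}$. The padded width is at most $2/\delta$ times the padding, so $w_i\le2\zeta_{k,i}/\delta$. Thus $w(E)\le\delta dr$, and all of $E$ is selected. Lower probes are symmetric.

*Step 3.* The cuts are valid by (9), and every interval keeps at least half its width. Because of the padding, we now have $W\ge\delta dr$. In particular, $\|\zeta_k\|_1\le W/40$.

*Step 4.* In case (a), $\sum_i(p_i-l_i)\le W/2$, so $\sum_i(p_i-l_i)_+\le21W/40$. The initial segment $E=\{i\in A:p_i>x_i\}$ therefore has width
$$
w(E)\le\frac87\cdot\frac{21W}{40}=\frac{3W}5 .
$$
The tail avoids $E$, so its cuts are valid.

In case (b), let $E=\{i\in A:p_i<x_i\}=\{i\in A:g_i>\tau\}$. Since $\tau\le0$, we have $P\subseteq E$, and cuts on $P$ are valid. Now suppose that $w(P)\le3W/5$. If $\tau=0$, then $E=P$. If $\tau<0$, then $\sum_ip_i=c$, so $\sum_i(u_i-p_i)\le W/2$ and the argument of case (a) applies. Either way $w(E)\le3W/5$, and the cuts on the tail are valid.

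Since $w(A)\ge2W/3$, the trimmed intervals have total width at least $W/15$ in every case. The final width is at most $\frac{119}{120}(1+25\delta)dr\le(1-\delta)dr$. ∎

We next show that the target never gets far from the box. Let $J=\lceil\log_2(7K/\delta)\rceil$.

**Lemma IV.3 (Distance to the Box).** For every $k$, condition (8) holds and $\|\zeta_k\|\le7(J+2)$.

*Proof.* We use induction on $k$, so Lemma IV.2 applies to all earlier cycles. The bound on $W$ follows from its third part, or from the initialization if $k=0$.

Fix a coordinate and omit its index. Call cycle $s<k$ a *chase* if $q_{s+1}>b_s$. Suppose that the target ends such a cycle above the interval; the other case is symmetric. Then it lies above the final upper endpoint during the whole cycle. No cut can have lowered that endpoint, since the last such cut would be invalid.

The coordinate was selected at its upper probe, by Lemma IV.2. The minimum in (7) was attained by the first term, because by (9) the second term would have reached the target. So the total advance $\Delta_s$ of the endpoint is the padding plus the first term of (7). We claim that
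$$
q_{s+1}\le q_s+b_s-\Delta_s,\qquad \Delta_s\ge\delta r_s,\qquad q_{s+1}\le b_s+2^J\Delta_s .
\tag{10}
$$
The first two bounds are immediate. For the third, (9) shows that at the probe the target exceeds the endpoint by at most $K\Delta_s+6Kr_s\le7K\Delta_s/\delta$.

The advance $\Delta_s$ is at least five times the width at the start of cycle $s$. Steps 3 and 4 keep at least $7/16$ of each width, so the width at the end is at least $7\Delta_s/16$. Hence, for consecutive chases in either direction,
$$
\Delta_{s+1}\ge2\Delta_s .
\tag{11}
$$

Define the vectors $B_j=b_{k-j-1}+\dots+b_{k-1}$, with $b_s=0$ for $s<0$. They satisfy $\|B_j\|\le7(j+1)$. For our coordinate, let $j$ be the number of consecutive chases immediately before cycle $k$. If $j=0$, then $q_k\le b_{k-1}$. If $j\ge1$, then $q_{k-j}\le b_{k-j-1}$, and (10) and (11) give
$$
q_k\le B_j-2^{j-1}\delta r_k\le\frac{B_j^2}{2^{j+1}\delta r_k}.
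\tag{12}
$$
Summing over the coordinates and over all possible $j$,
$$
\|\zeta_k\|_1\le14\sqrt d+\frac{49}{\delta r_k}\sum_{j\ge1}\frac{(j+1)^2}{2^{j+1}}
\le14\sqrt d+\frac{270}{\delta r_*}\le15\sqrt d .
$$
Since $15\sqrt d=\delta^2dr_*/2$, this proves (8).

For the Euclidean bound, we show that $q_k\le B_J$ in every coordinate. If $j\le J$, this follows from the bounds above. If $j>J$, then $s=k-J-1$ is a chase. The last bound in (10), with (11), gives $q_{s+1}\le b_s+\Delta_{k-1}$. Applying the first bound in (10) to cycles $s+1,\dots,k-1$ cancels $\Delta_{k-1}$ and leaves $q_k\le B_J$. Thus $\|\zeta_k\|\le7(J+2)$. ∎

*Proof of Theorem IV.1, part 1.* Eventually $r_k=r_*$. From then on, Lemma IV.2 gives $e_t\le3dr_*=O(\sqrt d)$. It remains to prove the bound $O(\sqrt K)$.

Let $\hat w_k$ be the vector of widths after Step 2 of cycle $k$, where $r_{k-1}=r_k=r_*$. By Step 3 of the previous cycle, interval $i$ starts with width at most $\hat w_{k-1,i}/2+\Lambda$.

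In Step 2, an endpoint that the target has passed moves by at most $5w_i+\zeta_{k,i}\le11\zeta_{k,i}/\delta$. Any other endpoint moves by at most $2\Lambda$: at an upper probe, $g_i\ge\tau\ge\bar g-\Lambda$ bounds the second term of (7). Including the padding,
$$
\hat w_{k,i}\le\tfrac34\hat w_{k-1,i}+6\Lambda+\tfrac{22}{\delta}\zeta_{k,i}.
$$
Multiply by $\hat w_{k,i}$, sum over $i$, and use $\|\hat w_k\|_1\le2dr_*$. This gives
$$
\|\hat w_k\|^2\le\|\hat w_k\|\Big(\tfrac34\|\hat w_{k-1}\|+\tfrac{22}\delta\|\zeta_k\|\Big)+36Kdr_*^2 ,
$$
and therefore
$$
\|\hat w_k\|\le\tfrac34\|\hat w_{k-1}\|+\tfrac{22}\delta\|\zeta_k\|+6r_*\sqrt{Kd}.
$$
The last two terms are $O(\sqrt K)$, by Lemma IV.3 and the definition of $r_*$. So $\limsup_k\|\hat w_k\|=O(\sqrt K)$. By (6), every probe of cycle $k$ has $e_t\le4(\|\hat w_k\|+\|\zeta_k\|)$. ∎

### C. Proof of the lower bound

We let a small group of coordinates follow the multiplier while its gradient functions stay fixed. The other coordinates absorb this motion, and small offsets conceal that they do so.

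By Lemma II.2, we may assume $n\ge12$. Translate so that $c=0$. Let $h$ be the least integer with $h\ge4d/K$ for which $N=d-h$ is even. Then $h\le4d/K+2\le6d/n\le d/2$, so
$$
n/12\le N/h\le K/4 .
$$
Call $h$ coordinates *hidden*, and group the other $N$ into pairs. Set
$$
\omega=\frac1{8\sqrt N},\qquad U=\frac{N\omega}{2h},\qquad T=\lceil3U\sqrt h\,\rceil .
$$

A block is specified by a sign $\sigma\in\{-1,1\}$ and, for each step $j=1,\dots,T$, by offsets $o_i\in\{-2\omega,0,2\omega\}$ that are opposite within each pair. At step $j$, put $\theta=\sigma jU/T$. On the hidden coordinates, let
$$
p_i=\theta,\qquad F_i(s)=s-2U .
$$
On the paired coordinates, let $p_i=o_i-h\theta/N$ and
$$
F_i(s)=\operatorname{median}\big\{s-o_i-U-\omega,\ \ \theta+K(s-p_i),\ \ s-o_i+U+\omega\big\}-2U .
$$
All difference quotients lie in $[1,K]$. Since $|p_i-o_i|\le\omega/2$, we have $F(p)=(\theta-2U)\mathbf 1$. Also $\theta-2U<0$ and $\sum_ip_i=0$, so $p$ is the stable point.

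Starting from the origin, the drift per step is at most
$$
4\omega\sqrt N+\frac UT\sqrt{h+\frac{h^2}N}\le\frac12+\frac{\sqrt2}3<1 .
$$
The block then returns to the origin in $T$ equal steps, with $F(x)=x-p$.

If $s\ge o_i+\omega$, the second entry of the median exceeds the third by at least
$$
K\omega/2-2U-2\omega=\omega\,(K/2-N/h-2)\ge0 .
$$
The median is then the third entry. Symmetrically, it is the first entry if $s\le o_i-\omega$. Thus $F_i(s)$ does not depend on $\sigma$ when $|s-o_i|\ge\omega$.

Fix a deterministic algorithm, and suppose that its observations so far do not depend on $\sigma$. Then neither does its next point $x$. Each pair has three possible offset assignments, and each of its two requirements $|x_i-o_i|\ge\omega$ excludes at most one. Choosing a remaining assignment for every pair keeps the observation independent of $\sigma$.

At step $T$, the two signs give the same deployed point, while their stable points are at least $2U\sqrt h$ apart. One of them causes error at least
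$$
U\sqrt h=\frac1{16}\sqrt{\frac Nh}\ge\frac{\sqrt n}{56}.
$$
Lemma II.2 completes the proof of Theorem IV.1. ∎

### D. Remarks on the information model

**Remark 3 (Observed Multiplier).** If $\tau_t$ is revealed with $g_t$, then feasible deployments achieve error $O(L\varphi)$. Simulate each deployment $y$ of Algorithm 1 by probing $(y,A)$ for the two halves in turn and subtracting the revealed multipliers. The result has the form (4) with zero threshold, for a target that equals $p_t$ on one half and $p_{t+1}$ on the other. This target drifts by at most $\sqrt8\,\varphi$ per simulated step and is within $\varphi$ of both stable points. Theorem III.1 and (6) now apply. One unobserved scalar per step thus accounts for the exponential gap between the two theorems.

**Remark 4 (Bounded Gradient Errors).** Suppose that the observation is $F_t(x_t)+\nu_t$ with $\|\nu_t\|\le\xi$. It is exact for the shifted map $F_t+\nu_t$. By strong monotonicity, the stable point of that map is within $\xi/m$ of $p_t$. Running the algorithms with drift bound $\varphi+2\xi/m$ therefore gives asymptotic errors $O(L(\varphi+\xi/m))$ and $O(\sqrt n(\varphi+\xi/m))$. We do not claim that this dependence on $\xi$ is optimal.

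## V. Application to Electric Vehicle Charging

Following [1], let $x_i$ be the energy requested at station $i$, let $z_i$ be its price, and let
$$
\ell_t(x,z)=\sum_{i=1}^d\big(z_ix_i-\gamma_{t,i}x_i+\kappa x_i^2\big),\qquad z_i\sim\mathcal N(\mu_{t,i}(x_i),\sigma^2),
$$
with $\kappa>0$. The mean price is linear in [1]. We allow any unknown, nondecreasing, $\bar\mu$-Lipschitz curves $\mu_{t,i}$, and impose no sign constraints on requests or prices. The operator knows the loss, $\bar\mu$ and $\varphi$, and observes the mean prices produced by its request.

**Corollary V.1 (Charging).** In this model, let Assumption 3 hold, let $d\ge3$, and put $n=\min\{d,\,1+\bar\mu/(2\kappa)\}$. The optimal worst-case asymptotic error is $\Theta(L\varphi)$ without an energy budget, and $\Theta(\varphi\sqrt n)$ with a fixed budget $\sum_ix_i\le c$.

*Proof.* The functions $F_{t,i}(s)=\mu_{t,i}(s)-\gamma_{t,i}+2\kappa s$ are exactly those with difference quotients in $[2\kappa,2\kappa+\bar\mu]$. The proofs of Theorems III.1 and IV.1 use only this description of $F_t$ and its consequences in Lemma II.1. ∎

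The corollary needs no smallness condition on $\bar\mu$. However steeply prices respond, the optimal error per unit of drift is bounded in terms of the number of stations alone.

## VI. Conclusions

For separable problems with exact gradients and known constants, the factor of order $K$ in the tracking bound of OPGD can be replaced by $\log n/\log\log n$ without constraints. Under one fixed capacity constraint, it can be replaced by $\sqrt n$. Here $n=\min\{d,K\}$, and neither order can be improved.

Our lower bounds concern the pathwise asymptotic error, so they leave open whether randomization reduces the expected error at a fixed time. The optimal rates with several coupling constraints, or with the unbounded sub-Weibull gradient errors of [1], also remain to be determined for this class.

## References

[1] K. Wood, G. Bianchin, and E. Dall'Anese, "Online projected gradient descent for stochastic optimization with decision-dependent distributions," *IEEE Control Systems Letters*, vol. 6, 2022.

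[2] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356.

[5] J. Lee and T. Zrnic, "Partially performative prediction," arXiv:2606.07890.

[6] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699.

[7] P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, and G. Gidel, "Tight lower bounds and improved convergence in performative prediction," arXiv:2412.03671.

[8] G. Farina and J. C. Perdomo, "Stabilizing performative feedback loops with minimal model deployments," arXiv:2609.14065.

[9] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Learning to price against a moving target," arXiv:2106.04689.

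[10] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[11] M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: The RPROP algorithm," *IEEE International Conference on Neural Networks*, 1993.

[12] T. Ibaraki and N. Katoh, *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
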